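# Intrinsic Dimension and the Limits of Hessian Certificates for Robust Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the Frobenius norm of the Hessian certifies that gradient explanations resist manipulation. For inputs in $\mathbb R^N$, this certificate can exceed the true Lipschitz constant of the explanation by a factor $\sqrt N$. We study how much of this loss can be avoided by changing the model away from the data.

Let $X\subset\mathbb R^N$ be any set of intrinsic (doubling) dimension $k\ge1$, and let $0<\varepsilon\le1$. For any model with a 1-Lipschitz gradient, we construct a model with the same outputs and explanations on $X$, a $(1+\varepsilon)$-Lipschitz gradient, and a Hessian of trace norm $O(k/\varepsilon)$ throughout $\mathbb R^N$. Its certificate is $O(\sqrt{k/\varepsilon})$, and the sensitivity of its explanations to Gaussian noise is $O(k/\varepsilon)$. For fixed $\varepsilon$ and a worst-case initial model, the trace and noise bounds have optimal order on every $X$ with at least two points. For $n\ge3$ data points, the best certificate under these constraints has worst-case order exactly $\sqrt{\min\{N,n,\varepsilon^{-1}\ln(2+\varepsilon n)\}}$. Finally, we give data on which the weight-norm certificate of Dombrowski et al. is exponentially larger than the best Hessian certificate, at every depth and width.

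## 1 Introduction

Explanation maps are widely used to inspect the decisions of neural networks. They can only serve this purpose if they are stable. However, imperceptible changes of the input can alter an explanation completely while leaving the prediction intact [2, 3].

Dombrowski, Anders, Müller and Kessel [1] proposed a common framework for defenses against such manipulations. If the Hessian of the model has Frobenius norm at most $H^*$ everywhere, then the gradient explanation is $H^*$-Lipschitz. They reduce $H^*$ directly, by a training penalty, and indirectly, through a bound in terms of the weights and the activation function. They evaluate the resulting explanations under random input noise.

An attacker exploits only the largest eigenvalue of the Hessian in absolute value. The Frobenius norm counts all $N$ eigenvalues, and random noise excites all of them. It is therefore conceivable that some data sets admit robust explanations, although every model that fits them has a certificate which is too large by a factor $\sqrt N$. No choice of architecture or training procedure would then help.

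In this paper, we show that the unavoidable loss is controlled by the intrinsic dimension of the data. Our contributions are as follows, with the Lipschitz constant of the initial explanation scaled to one and $0<\varepsilon\le1$:

- For any data set of intrinsic dimension $k$, finite or infinite, we construct a model with unchanged outputs and explanations on the data. Its explanation is $(1+\varepsilon)$-Lipschitz, and its certificate is $O(\sqrt{k/\varepsilon})$ (Theorem 1). For finite data and a compact input domain, the model can be a Softplus network of unrestricted size (Corollary 1).
- We prove two lower bounds that hold for all architectures:
  - On every data set with at least two points, some 1-Lipschitz explanations force a noise sensitivity of order $k$ (Theorem 2).
  - For worst-case sets of $n\ge3$ points, we find the trade-off between true and certified robustness up to universal constants, for all $N$ and $\varepsilon$ (Theorem 3).
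- We give $2N+1$ points on which the weight-norm bound of [1] is at least $N$ for every network with margin $1/2$, although a certificate $O(\sqrt{\ln(2N+1)})$ is attainable (Proposition 1).

### 1.1 Related Work

Wang et al. [4] penalize the largest principal curvature instead of the Frobenius norm. Srinivas et al. [5] also prefer the spectral norm, because it is the smaller of the two. Layerwise curvature bounds are developed in [6, 7], and [8] studies implicit regularization of attributions. These works bound or reduce the curvature of particular networks. We compare the two norms after optimizing over all models that fit the data.

This is an extension problem for values and gradients. For the spectral norm, it was solved with the optimal constant by Wells [9] and Le Gruyer [10]. Explicit formulas appear in [11, 12], and a recent higher-order formula with dimension-dependent constants appears in [13]. Wells' interpolant is piecewise quadratic, and all eigenvalues of its Hessian have maximal absolute value (see [14, Section 2.1]). It therefore loses the full factor $\sqrt N$ in the Frobenius norm. Projecting onto the span of the $n$ points and their gradients gives $\sqrt{\min\{N,2n\}}$. We know of no better published bound at a nearly optimal Lipschitz constant.

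The closest construction to ours is that of Azagra, Le Gruyer and Mudarra [11]. We take from it the convex envelope of local upper barriers, and the observation that this envelope preserves one-sided second-order estimates. In Hilbert space their barriers are quadratic, whereas ours have a small Laplacian and come from an optimal stopping problem. Regularization by infimal convolution is used in [12].

For Lipschitz maps, extension bounds in terms of $\ln n$ and of the doubling dimension are due to Johnson and Lindenstrauss [15] and to Lee and Naor [16]. Those results do not control second derivatives. Our proof does not embed the data in a space of lower dimension. Indeed, a recent preprint [17] shows that doubling subsets of Hilbert space need not admit any finite-dimensional bi-Lipschitz embedding.

## 2 Theoretical considerations

A *model* is a function $g:\mathbb R^N\to\mathbb R$ with a Lipschitz gradient, for example one class score of a smooth network. Its explanation is $\nabla g$, and its Hessian $H(g)$ exists almost everywhere. We write $Z$ for a standard Gaussian vector and $Q(x)=\|x\|^2/2$. The letters $c,C$ denote positive universal constants whose values may change.

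We consider four quantities:

$$
\kappa(g)=\operatorname{ess\,sup}\|H(g)\|_{\mathrm{op}},\qquad
H^*(g)=\operatorname{ess\,sup}\|H(g)\|_F,\qquad
T(g)=\operatorname{ess\,sup}\|H(g)\|_{\mathrm{tr}},
$$

$$
S(g)=\sup_{x\in\mathbb R^N,\ \sigma>0}\ \frac{\mathbb E\|\nabla g(x+\sigma Z)-\nabla g(x)\|^2}{\sigma^2}.
$$

Here $\kappa$ is the exact Lipschitz constant of the explanation, and $H^*$ is the certificate of [1]. The trace norm in $T$ is the sum of the absolute eigenvalues. The *noise sensitivity* $S$ is a worst-case version, for unnormalized gradients, of the mean squared error measured in the experiments of [1].

The trace norm controls both the certificate and the noise sensitivity. In Appendix A.1, we show that

$$
H^*(g)^2\le\kappa(g)\,T(g),\qquad S(g)\le5\,\kappa(g)\,T(g).\tag{1}
$$

The model $Q$ has $\kappa=1$ and $(H^*)^2=T=S=N$. Thus $\kappa$ alone gives no dimension-free bound on the other three quantities.

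Two models *agree on* a set $X$ if they have the same values and gradients there. We measure the intrinsic dimension of a nonempty set $X$ by its local Gaussian width:

$$
k(X)=\max\Big\{1,\ \sup_{y\in X,\ r>0}\frac1{r^2}\Big(\mathbb E\sup_{z\in X,\ \|z-y\|\le r}\langle z-y,Z\rangle\Big)^2\Big\}.
$$

Always $k(X)\le N$, and $k(X)\le2\ln n$ for a set of $n\ge2$ points. By the inequalities of Dudley and Sudakov, $k(X)$ is within constant factors of one plus the doubling dimension of $X$; compare [18]. The standard Gaussian inequalities that we use can be found in [19].

## 3 Methods for tighter certificates

### 3.1 Curvature reduction

Our main result removes curvature from a model without changing it on the data.

**Theorem 1.** *Let $X\subset\mathbb R^N$ be nonempty, let $g$ be a model with $\kappa(g)\le1$, and let $0<\varepsilon\le1$. There is a model $F$ that agrees with $g$ on $X$ and satisfies*

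$$
\kappa(F)\le1+\varepsilon,\qquad T(F)\le C\,\frac{k(X)}{\varepsilon}.
$$

*Consequently, $H^*(F)\le C\sqrt{k(X)/\varepsilon}$ and $S(F)\le C\,k(X)/\varepsilon$.*

The proof is given in Appendix A. The set $X$ need not be bounded, separated or a manifold. The bounds hold on the entire input space, including points far from the data.

The idea is as follows. We write $g$ as a difference of two convex models. For a convex model, the trace norm of the Hessian equals the Laplacian, which measures how quickly the model grows along a Brownian path. At each data point, we look for a function that touches the tangent plane there, stays above all other tangent planes, and grows slowly along Brownian paths. Such a function exists if no stopping rule can gain much from the other tangent planes per unit of expected time. We prove that this rate of gain is $O(k/\varepsilon)$, uniformly over all length scales.

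**Note on projections.** Linear dimension reduction cannot give Theorem 1. Let $X=\{0,\pm e_1,\dots,\pm e_N\}$ and $g=Q$. Suppose that $F$ agrees with $g$ on $X$ and that $F(x)=F(Px)$ for an orthogonal projection $P$. Then

$$
1=F(e_i)+F(-e_i)-2F(0)\le\kappa(F)\|Pe_i\|^2 .
$$

Summing over $i$ gives $\operatorname{rank}P\ge N/\kappa(F)$. The directions in which our model curves must therefore change with the input.

### 3.2 Softplus networks

For finite data, the Hessian bounds can be attained by networks of the kind proposed in [1].

**Corollary 1.** *Let $X$ be a finite subset of a compact set $K$, let $F$ be a model, and let $\beta,\eta>0$. There is a network with one hidden layer of Softplus units of parameter $\beta$ that agrees with $F$ on $X$. On $K$, the spectral, Frobenius and trace norms of its Hessian are at most $\kappa(F)+\eta$, $H^*(F)+\eta$ and $T(F)+\eta$, respectively.*

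This follows from universal approximation (Appendix B). It gives no bound on the width or the weights.

### 3.3 Other explanation methods

Agreement on $X$ also preserves Gradient$\times$Input. To preserve Integrated Gradients at $n$ inputs, we apply Theorem 1 to the union $X'$ of the segments that join them to the baseline. On the intersection of $X'$ with a closed ball, every linear function is maximized at one of at most $2n$ endpoints. Hence $k(X')\le2\ln(2n)$, and the bounds remain logarithmic in $n$.

## 4 Analysis of optimality

### 4.1 Robustness to random perturbations

The intrinsic dimension in Theorem 1 is necessary on each individual data set.

**Theorem 2.** *Let $X\subset\mathbb R^N$ have at least two points. Every model $F$ that agrees with $Q$ on $X$ satisfies*

$$
S(F)\ge c\,k(X),\qquad \kappa(F)\,T(F)\ge c\,k(X).
$$

The proof is given in Appendix C. Together with Theorem 1, this determines the best noise sensitivity that can be guaranteed while preserving an arbitrary model with $\kappa\le1$ on $X$. It is of order $k(X)$, for every such $X$.

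### 4.2 True versus certified robustness

We next determine the cost of staying close to the original robustness. Define

$$
\Gamma(n,N,\varepsilon)=\sup_{X,\,g}\ \inf\big\{H^*(F):F\text{ agrees with }g\text{ on }X,\ \kappa(F)\le1+\varepsilon\big\},
$$

where $X\subset\mathbb R^N$ has at most $n$ points and $\kappa(g)\le1$.

Our hard instances are binary classification problems. One class is the origin, and the other is a finite set $A=-A$ of unit vectors. We say that $F$ *separates* $A$ if

$$
F(a)-F(0)\ge\tfrac12\qquad\text{for all }a\in A.\tag{2}
$$

The smallest $\kappa$ of a separating model is exactly one. Indeed, $Q$ separates $A$, and (2) implies $F(a)+F(-a)-2F(0)\ge1$.

**Theorem 3.** *For all $n\ge3$, $N\ge1$ and $0<\varepsilon\le1$,*

$$
c\,D\le\Gamma(n,N,\varepsilon)^2\le C\,D,\qquad D=\min\Big\{N,\ n,\ \frac{\ln(2+\varepsilon n)}{\varepsilon}\Big\}.
$$

*Moreover, the following hold.*

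1. *Explicitly, $\Gamma(n,N,\varepsilon)^2\le4e(1+\varepsilon)^2\varepsilon^{-1}\ln n$.*
2. *There is a set $A$ with $|A|<n$ such that every separating model with $\kappa(F)\le1+\varepsilon$ has $H^*(F)^2\ge cD$.*
3. *There is a set $A$ with $|A|<n$ such that every separating model has $H^*(F)^2\ge c\min\{N,\ln n\}$.*

*Parts 2 and 3 remain true if $\kappa$ and $H^*$ are measured only on the ball of radius 3 about the origin.*

The proof is given in Appendix D. In particular, true and certified robustness are competing goals. When $N\ge n$, insisting on optimal robustness can force a certificate of order $\sqrt n$. Giving up one percent reduces it to order $\sqrt{\ln n}$.

For $\varepsilon=1$, part 1 gives $\Gamma\le6.6\sqrt{\ln n}$. For the 60,000 images of CIFAR-10, this is less than 22, whereas $\sqrt N>55$. The former number does not grow with the image resolution.

Theorem 3 also shows that the order $\sqrt{k/\varepsilon}$ in Theorem 1 is optimal among sets with $k(X)\le k$, provided that $k\ge3$, $e^{-k/4}\le\varepsilon\le1$ and $N\ge k/\varepsilon$. To see this, take $n=\lfloor e^{k/2}\rfloor$, for which $D\ge k/(8\varepsilon)$.

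### 4.3 Comparison with weight decay and smoothing

Consider a fully-connected network $g$ with $L$ layers and weight matrices $W^{(l)}$. Suppose that its activations are twice differentiable, with first and second derivatives bounded in absolute value by $\Sigma_1$ and $\Sigma_2$. Theorem 1 of [1], whose proof is unaffected by biases, states that

$$
H^*(g)\le\mathcal B(g):=\sum_{m=1}^L\Big(\prod_{l\le m}\|W^{(l)}\|_F^2\prod_{l>m}\|W^{(l)}\|_F\Big)\Sigma_1^{L+m-2}\,\Sigma_2 .\tag{3}
$$

Weight decay and smooth activations are designed to reduce $\mathcal B$. The next result shows that $\mathcal B$ cannot in general come close to the bounds above.

**Proposition 1.** *Let $A=\{\pm e_1,\dots,\pm e_N\}$. Every network as above that separates $A$ has $\mathcal B(g)\ge N$. On any compact domain containing $A\cup\{0\}$, some separating Softplus network has $\|H(g)\|_F\le7\sqrt{\ln(2N+1)}$.*

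**Proof:** The function $t\mapsto g(te_i)$ is a network whose first weight matrix is the column $W^{(1)}e_i$. By (2), its second derivative is at least one somewhere. Every summand in (3) depends on the first layer through the factor $\|W^{(1)}\|_F^2$. Applying (3) to the one-dimensional network therefore gives

$$
1\le\mathcal B(g)\,\frac{\|W^{(1)}e_i\|^2}{\|W^{(1)}\|_F^2}.
$$

Summing over $i$ proves the first claim. The second follows from part 1 of Theorem 3, with initial model $Q$ and $\varepsilon=1$, and from Corollary 1. ∎

## 5 Conclusion

If the outputs and explanations on a data set are compatible with robustness, then some model with these outputs and explanations has a Hessian certificate that loses only the square root of the intrinsic dimension, up to a constant. This order cannot be improved in the worst case, and the corresponding noise bound has optimal order on every data set with at least two points. The weight-norm certificate can be exponentially worse.

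Our results concern the supremum of the Hessian norm, which is the quantity that certifies robustness. They do not show that penalizing the Hessian at the training points finds the models constructed here. It would be interesting to find a training procedure that does, and to determine the network size it requires.

# Appendix

## A Proof of Theorem 1

### A.1 Gaussian smoothing

Write $P_t\psi(x)=\mathbb E\psi(x+\sqrt tZ)$. For a model $g$, the heat equation gives

$$
P_tg-g=\frac12\int_0^tP_s\Delta g\,\mathrm ds.\tag{4}
$$

We first prove (1). Its first inequality is immediate from the eigenvalues.

For the second, abbreviate $\kappa=\kappa(g)$ and $T=T(g)$; we may assume $\kappa>0$. Put $t=\sigma^2$ and $u=P_tg-g$. By (4), $|u|\le Tt/2$. Since $\nabla u$ is $2\kappa$-Lipschitz,

$$
Tt\ge u\Big(x+\frac{\nabla u(x)}{2\kappa}\Big)-u(x)\ge\frac{\|\nabla u(x)\|^2}{4\kappa}.
$$

The random vector $\nabla g(x+\sigma Z)-\nabla g(x)$ has mean $\nabla u(x)$. By the Gaussian Poincaré inequality, the variances of its coordinates sum to at most $tH^*(g)^2\le t\kappa T$. Its second moment is therefore at most $5t\kappa T$, as claimed.

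We say that a convex function $\psi:\mathbb R^N\to\mathbb R$ has *drift* $\rho$ if

$$
P_t\psi\le\psi+\rho t/2\qquad\text{for all }t>0.
$$

This implies $\Delta\psi(x)\le\rho$ wherever $\psi$ is twice differentiable. To see this, apply Fatou's lemma as $t\to0$ to the nonnegative quantity

$$
t^{-1}\big(\psi(x+\sqrt tZ)-\psi(x)-\sqrt t\langle\nabla\psi(x),Z\rangle\big).
$$

Conversely, a convex model with $\Delta\psi\le\rho$ almost everywhere has drift $\rho$, by (4).

### A.2 From barriers to models

Throughout, $\Lambda=1+\varepsilon$. For a convex model $f$ and $y,z\in X$, put $v_z=\nabla f(z)$ and

$$
s(y,z)=f(y)-f(z)-\langle v_z,y-z\rangle-\frac{\|v_z-v_y\|^2}{2\Lambda}.
$$

A *barrier at $y$ for $Y\subset X$* is a convex function $\varphi:\mathbb R^N\to\mathbb R$ such that

$$
\varphi(0)=0,\qquad \varphi(u)\ge\langle v_z-v_y,u\rangle-s(y,z)\quad\text{for all }z\in Y,\ u\in\mathbb R^N.
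$$

**Lemma 1.** *Let $X=Y_1\cup\dots\cup Y_m$ with nonempty sets $Y_b$. Suppose that for every $y\in X$ and every $b$ there is a barrier at $y$ for $Y_b$ with drift $\rho$. Then there is a convex model $F$ that agrees with $f$ on $X$ and satisfies, almost everywhere,*

$$
0\preceq H(F)\preceq\Lambda I,\qquad \operatorname{tr}H(F)\le\rho+\Lambda(m-1).
$$

Theorem 1 needs only $m=1$. The general case is used for Theorem 3.

**Proof:** Define points and affine functions by

$$
p_y=y-\frac{v_y}\Lambda,\qquad \ell_z(x)=f(z)+\langle v_z,x-z\rangle+\frac{\|v_z\|^2}{2\Lambda}.
$$

Expanding these definitions gives

$$
\ell_y(p_y)=f(y)-\frac{\|v_y\|^2}{2\Lambda},\qquad(\ell_z-\ell_y)(p_y+u)=\langle v_z-v_y,u\rangle-s(y,z).\tag{5}
$$

*Convex envelopes.* Fix $b$, let $\varphi_y$ be the barriers for $Y_b$, and put $\psi_y(x)=\ell_y(x)+\varphi_y(x-p_y)$. Each $\psi_y$ has drift $\rho$. By (5), $\psi_y\ge\ell_z$ for all $z\in Y_b$. Set

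$$
\Phi_b(x)=\inf\Big\{\sum_j\alpha_j\psi_{y_j}(x_j):\ \sum_j\alpha_jx_j=x,\ y_j\in X\Big\},
$$

where the infimum runs over finite convex combinations. This function is convex, and $\ell_z\le\Phi_b\le\psi_y$ for all $z\in Y_b$ and $y\in X$. Shifting every $x_j$ by the same vector $\sqrt tZ$ gives

$$
P_t\Phi_b(x)\le\sum_j\alpha_j\psi_{y_j}(x_j)+\rho t/2 .
$$

Hence $\Phi_b$ has drift $\rho$. The function $\Phi=\max_b\Phi_b$ satisfies $\Phi\ge\ell_y$ and $\Phi(p_y)=\ell_y(p_y)$ for every $y\in X$.

*Agreement on $X$.* Let $F$ be the Moreau envelope

$$
F(x)=\min_p\Big\{\Phi(p)+\frac\Lambda2\|x-p\|^2\Big\}.
$$

It is convex and has a $\Lambda$-Lipschitz gradient. From $\Phi\ge\ell_y$, we obtain $F(x)\ge f(y)+\langle v_y,x-y\rangle$. Choosing $p=p_y$ and using (5) gives $F(y)\le f(y)$. Therefore $F(y)=f(y)$ and $\nabla F(y)=v_y$.

*Trace bound.* Let $\Phi_b^\delta$ be the convolution of $\Phi_b$ with a symmetric smooth probability density supported in the ball of radius $\delta$. It is smooth and convex with drift $\rho$, so $\Delta\Phi_b^\delta\le\rho$. Put

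$$
\Phi^\delta=\delta\ln\sum_{b=1}^m\exp(\Phi_b^\delta/\delta).
$$

Then $\Phi^\delta\ge\Phi$, and $\Phi^\delta\to\Phi$ pointwise as $\delta\to0$. Its Moreau envelope $F^\delta$ consequently satisfies $F^\delta\ge F$ and $F^\delta\to F$ pointwise.

The Hessian of $\Phi^\delta$ is a sum $G=G_1+G_2$ of positive semidefinite matrices. Here $G_1$ is a convex combination of the Hessians of the $\Phi_b^\delta$, so $\operatorname{tr}G_1\le\rho$. The matrix $\delta G_2$ is the covariance of a distribution on the $m$ gradients $\nabla\Phi_b^\delta$, so its rank is at most $m-1$.

The minimizer $p$ in the definition of $F^\delta(x)$ solves $x=p+\nabla\Phi^\delta(p)/\Lambda$, and $\nabla F^\delta(x)=\nabla\Phi^\delta(p)$. Differentiating gives

$$
H(F^\delta)(x)=\Lambda G(\Lambda I+G)^{-1},
$$

with $G$ evaluated at $p$. This matrix is bounded above by both $G$ and $\Lambda I$. We use the first bound on $\ker G_2$ and the second on its orthogonal complement. This yields $\Delta F^\delta\le\rho':=\rho+\Lambda(m-1)$. Thus

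$$
P_tF\le P_tF^\delta\le F^\delta+\rho't/2 .
$$

Letting $\delta\to0$ shows that $F$ has drift $\rho'$, which proves the trace bound. ∎

### A.3 A barrier from optimal stopping

**Lemma 2.** *Let $y\in X$, and let $z\mapsto a_z$ be a 1-Lipschitz map from $X$ to $\mathbb R^N$ with $a_y=0$. Put $d_z=\|z-y\|$ and*

$$
\omega(u)=\sup_{z\in X}\big(\langle a_z,u\rangle-d_z^2\big).
$$

*There is a finite convex function $\varphi\ge\omega$ with $\varphi(0)=0$ and drift $C\,k(X)$.*

**Proof:** Write $k=k(X)$. The function $\omega$ is convex, and $0\le\omega(u)\le\|u\|^2/4$. Let $(B_t)$ be standard Brownian motion in $\mathbb R^N$ with its natural filtration $(\mathcal F_t)$. The main step is the inequality

$$
\mathbb E\,\omega(B_\tau)\le C_0\,k\,\mathbb E\tau\qquad\text{for every bounded stopping time }\tau,\tag{6}
$$

where $C_0$ is universal.

*Moments on a ball.* Let $w_r(u)=\sup_{d_z\le r}\langle a_z,u\rangle$. This function is nonnegative, positively homogeneous and $r$-Lipschitz. The Sudakov–Fernique inequality and the definition of $k$ give $\mathbb Ew_r(Z)\le r\sqrt k$. Applying the Poincaré inequality to $w_r$ and then to $w_r^2$, we obtain

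$$
\mathbb Ew_r(Z)^2\le2kr^2,\qquad \mathbb Ew_r(Z)^4\le4k^2r^4+8kr^4\le12k^2r^4.\tag{7}
$$

*Splitting the penalty.* For $i\in\mathbb Z$, define

$$
r_i=2^i,\qquad t_i=\frac{r_i^2}k,\qquad\theta_i(d)=\tfrac14\,r_i^{1/2}d^{3/2}\,\mathbf 1\{d>r_i\}.
$$

Summing a geometric series gives

$$
\sum_i\theta_i(d)\le\frac{d^2}{4(1-2^{-1/2})}\le d^2.\tag{8}
$$

Let $\omega_i(u)=\sup_z(\langle a_z,u\rangle-\theta_i(d_z))$. This function is finite, convex and nonnegative, and $\omega_i(0)=0$. We divide $X$ into the set $d_z\le r_i$ and the shells $2^jr_i<d_z\le2^{j+1}r_i$. This gives

$$
\omega_i(u)\le w_{r_i}(u)+\sum_{j\ge0}\Big(w_{2^{j+1}r_i}(u)-\tfrac14\,2^{3j/2}r_i^2\Big)_+ .
$$

The increment $B_{t_{i+1}}-B_{t_i}$ is distributed as $r_i\sqrt{3/k}\,Z$. For $x\ge0$ and $b>0$, we have $(x-b)_+\le x^4/b^3$. Together with (7), this yields

$$
\mathbb E\,\omega_i(B_{t_{i+1}}-B_{t_i})\le\sqrt3\,r_i^2+Cr_i^2\sum_{j\ge0}2^{4j-9j/2}\le C_1k\,t_i\tag{9}
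$$

with a universal constant $C_1$.

*Splitting the path.* Let $\xi_i=B_{\tau\wedge t_{i+1}}-B_{\tau\wedge t_i}$. The series $\sum_i\xi_i$ telescopes to $B_\tau$. By (8),

$$
\omega(B_\tau)\le\sum_i\omega_i(\xi_i).
$$

On the event $\{\tau\le t_i\}$, we have $\xi_i=0$. On its complement, optional sampling gives

$$
\xi_i=\mathbb E\big[B_{t_{i+1}}-B_{t_i}\,\big|\,\mathcal F_{(\tau\vee t_i)\wedge t_{i+1}}\big].
$$

The event $\{\tau>t_i\}$ belongs to $\mathcal F_{t_i}$, so it is independent of $B_{t_{i+1}}-B_{t_i}$. Jensen's inequality and (9) now give

$$
\mathbb E\,\omega_i(\xi_i)\le C_1k\,t_i\,\mathbb P(\tau>t_i).
$$

Since $\sum_{i:\,t_i<\tau}t_i\le4\tau/3$, summing over $i$ proves (6).

*The barrier.* We finish with the usual dynamic programming argument for optimal stopping [20]. Put $\rho=2C_0k$ and

$$
V_\tau(u)=\mathbb E\big[\omega(u+B_\tau)-\rho\tau/2\big],\qquad\varphi=\sup_\tau V_\tau,
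$$

where $\tau$ runs over bounded stopping times. Each $V_\tau$ is finite and convex, hence continuous. Thus $\varphi$ is convex, with the value $+\infty$ allowed for the moment. The choice $\tau=0$ gives $\varphi\ge\omega\ge0$, and (6) then gives $\varphi(0)=0$.

By Lindelöf's theorem, $\varphi=\sup_jV_{\tau_j}$ for a sequence of stopping times, and we may take $\tau_1=0$. Fix $u$, $t$ and an integer $J$. Consider the following rule. Wait until time $t$, choose the first $j\le J$ that maximizes $V_{\tau_j}(u+B_t)$, and apply $\tau_j$ to the subsequent increments. This is a bounded stopping time, so the Markov property gives

$$
\varphi(u)\ge\mathbb E\max_{j\le J}V_{\tau_j}(u+B_t)-\rho t/2 .
$$

Monotone convergence yields $P_t\varphi\le\varphi+\rho t/2$. At $u=0$, this shows that $\varphi$ is finite almost everywhere. By convexity, it is finite everywhere. ∎

### A.4 Completing the proof

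A convex model $f$ with $\kappa(f)\le1$ satisfies the standard inequality [11, Proposition 2.1]

$$
f(y)-f(z)-\langle\nabla f(z),y-z\rangle\ge\tfrac12\|\nabla f(z)-\nabla f(y)\|^2.\tag{10}
$$

Both $(Q+g)/2$ and $(Q-g)/2$ are such models. Put

$$
f_\pm=\frac{Q\pm g}2+\frac\varepsilon2Q,\qquad\text{so that }g=f_+-f_-.
$$

Fix one sign, and use the notation of Section A.2 for $f_\pm$. Write $v_z-v_y=b+\frac\varepsilon2(z-y)$, where $b$ is the difference of the gradients of $(Q\pm g)/2$. By the Cauchy–Schwarz inequality,

$$
\|v_z-v_y\|^2\le\Lambda\Big(\|b\|^2+\frac\varepsilon4\|z-y\|^2\Big).
$$

Combining this with (10), we find

$$
s(y,z)\ge\frac{\|b\|^2}2+\frac\varepsilon4\|z-y\|^2-\frac{\|v_z-v_y\|^2}{2\Lambda}\ge\frac\varepsilon8\|z-y\|^2.
$$

For fixed $y$, the map $a_z=\frac23(v_z-v_y)$ is 1-Lipschitz. Let $\varphi$ be given by Lemma 2, with drift $\rho=Ck(X)$. Then

$$
\frac\varepsilon8\,\varphi\Big(\frac{12u}\varepsilon\Big)\ge\langle v_z-v_y,u\rangle-\frac\varepsilon8\|z-y\|^2\ge\langle v_z-v_y,u\rangle-s(y,z).
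$$

The left-hand side is therefore a barrier at $y$ for $X$, and its drift is $18\rho/\varepsilon$.

Lemma 1 with $m=1$ gives convex models $F_\pm$ that agree with $f_\pm$ on $X$. Their Hessians lie between $0$ and $\Lambda I$ and have trace at most $18\rho/\varepsilon$. The difference $F=F_+-F_-$ agrees with $g$ on $X$ and satisfies $\kappa(F)\le\Lambda$ and $T(F)\le36\rho/\varepsilon$. The remaining claims follow from (1). ∎

## B Proof of Corollary 1

We may enlarge $K$ to a closed ball. Let $\mathcal V$ be the linear space of one-hidden-layer Softplus networks with biases and parameter $\beta$. For a nonpolynomial $C^2$ activation, such networks approximate every $C^2$ function uniformly on $K$, together with its derivatives up to order two [21, Theorem 4.1].

Let $E$ map a function to its values and gradients on $X$. Smooth functions realize all such data, so $E(\mathcal V)$ is a dense subspace of $\mathbb R^{|X|(N+1)}$. It is therefore the whole space. Fix a linear right inverse $R$ of $E$ with values in $\mathcal V$.

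Mollifying $F$ gives smooth functions $F_\delta$ with the same three Hessian bounds and with $EF_\delta\to EF$. Choose $G_\delta\in\mathcal V$ within $\delta$ of $F_\delta$ in $C^2(K)$. The network

$$
G_\delta+R(EF-EG_\delta)
$$

agrees with $F$ on $X$, and its $C^2(K)$ distance from $F_\delta$ tends to zero. A sufficiently small $\delta$ proves the claim. ∎

## C Proof of Theorem 2

Let $J$ be the largest number of points of $X$ that lie in a closed ball with center $y\in X$ and radius $r$ and have pairwise distances greater than $r/2$. The maximum is taken over all $y$ and $r$. A volume comparison gives $J\le5^N$, and $J\ge2$ by assumption.

A maximal family of such points is an $r/2$-net of the part of $X$ in the ball. By iteration, this part is covered by $J^j$ balls of radius $2^{-j}r$. Dudley's inequality therefore gives $k(X)\le C\ln J$.

We now use a standard testing argument. Fix points $x_1,\dots,x_J$ that attain the maximum, together with their $y$ and $r$. Put $\sigma^2=2r^2/\ln J$. Let $\mu_0$ and $\mu_i$ be the Gaussian measures with covariance $\sigma^2I$ and means $y$ and $x_i$, respectively. The sets

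$$
U_i=\{x:\|\nabla F(x)-x_i\|\le r/4\}
$$

are disjoint. Moreover,

$$
\int\Big(\frac{\mathrm d\mu_i}{\mathrm d\mu_0}\Big)^2\mathrm d\mu_0=e^{\|x_i-y\|^2/\sigma^2}\le J^{1/2}.
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\frac1J\sum_i\mu_i(U_i)\le\frac{J^{1/4}}J\sum_i\mu_0(U_i)^{1/2}\le J^{-1/4}\le2^{-1/4}.
$$

Choose $i$ with $\mu_i(U_i)\le2^{-1/4}$. Since $\nabla F(x_i)=x_i$,

$$
\mathbb E\|\nabla F(x_i+\sigma Z)-\nabla F(x_i)\|^2\ge(1-2^{-1/4})\frac{r^2}{16}=\frac{1-2^{-1/4}}{32}\,\sigma^2\ln J.
$$

Hence $S(F)\ge c\,k(X)$. The second claim follows from (1). ∎

## D Proof of Theorem 3

### D.1 Upper bound

For finite sets, explicit barriers are available. We use the familiar replacement of a maximum by an $\ell_q$ norm with logarithmic $q$, as in Nemirovski's inequality [22].

**Lemma 3.** *Let $f$ be a convex model with $\kappa(f)\le1$, and let $Y\subset X$ have at most $\nu$ points, where $\nu\ge3$. At every $y\in X$, there is a barrier for $Y$ with drift $2e\Lambda\varepsilon^{-1}\ln\nu$.*

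**Proof:** By (10), $s(y,z)\ge\frac\varepsilon{2\Lambda}\|v_z-v_y\|^2$. Let $\hat a_z$ be the unit vector in the direction of $v_z-v_y$, or zero if this difference vanishes. Completing the square gives

$$
\langle v_z-v_y,u\rangle-s(y,z)\le\frac\Lambda{2\varepsilon}\langle\hat a_z,u\rangle^2.
$$

With $q=2\ln\nu>2$, the following function is therefore a barrier:

$$
\varphi(u)=\frac\Lambda{2\varepsilon}\|w(u)\|_q^2,\qquad w(u)=\big(\langle\hat a_z,u\rangle\big)_{z\in Y}.
$$

The function $\frac12\|w\|_q^2$ has a Lipschitz gradient. At $w\ne0$, its Hessian is bounded above by the diagonal matrix with entries $(q-1)(|w_z|/\|w\|_q)^{q-2}$. Unless $\varphi$ vanishes identically, Hölder's inequality gives, almost everywhere,

$$
\Delta\varphi\le\frac\Lambda\varepsilon(q-1)\sum_{z\in Y}\Big(\frac{|w_z|}{\|w\|_q}\Big)^{q-2}\le\frac\Lambda\varepsilon(q-1)\,\nu^{2/q}\le\frac{2e\Lambda}\varepsilon\ln\nu .
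$$

The drift bound follows from (4). ∎

We apply Lemmas 1 and 3 to $(Q\pm g)/2$ and set $F=F_+-F_-$. This model agrees with $g$ on $X$ and has $\kappa(F)\le\Lambda$. The Hessians $H_\pm$ of $F_\pm$ are positive semidefinite, so $\operatorname{tr}(H_+H_-)\ge0$. Hence

$$
\|H(F)\|_F^2\le\|H_+\|_F^2+\|H_-\|_F^2\le\Lambda(\operatorname{tr}H_++\operatorname{tr}H_-).\tag{11}
$$

Taking $m=1$ and $\nu=n$ proves part 1.

If $\varepsilon n>1$, we instead divide $X$ into $m\le\lceil1/\varepsilon\rceil$ groups of at most $\nu=2+\varepsilon n$ points. Lemma 1 and (11) then give

$$
H^*(F)^2\le2\Lambda\Big(\frac{2e\Lambda}\varepsilon\ln(2+\varepsilon n)+\frac\Lambda\varepsilon\Big)\le C\,\frac{\ln(2+\varepsilon n)}\varepsilon.
$$

Finally, let $P$ be the orthogonal projection onto the span of $X$ and $\nabla g(X)$. The model $g\circ P$ agrees with $g$ on $X$ and has $\kappa\le1$. Its Hessian has rank at most $\min\{N,2n\}$, so $\Gamma^2\le\min\{N,2n\}$. This also covers the case $\varepsilon n\le1$, in which the third entry of $D$ is at least $n\ln2$. We conclude that $\Gamma^2\le CD$.

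### D.2 Lower bound

In the next two lemmas, $\kappa$ and $H^*$ are measured on the ball of radius 3. We may assume that $F$ is smooth near the closed ball of radius 2. Indeed, mollification preserves the Hessian bounds there and changes the margin in (2) arbitrarily little, and both arguments depend continuously on that margin. We also use that the restriction of $F$ to a $d$-dimensional subspace has Laplacian at most $\sqrt d\,H^*$ in absolute value.

The first example uses a known block construction for approximating a ball by a polytope; compare [23].

**Lemma 4.** *Let $m,d$ be positive integers with $md\le N$ and $m\le1/(3\varepsilon)$. There is a symmetric set $A$ of at most $2m5^d$ unit vectors such that every separating model with $\kappa\le1+\varepsilon$ has $H^*\ge\sqrt{md}/2$.*

**Proof:** We work in a subspace that is the orthogonal sum of $m$ copies of $\mathbb R^d$. In each copy, take a $1/2$-net of the unit sphere with at most $5^d$ points and add its negatives. Let $A$ be the union of these sets.

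Every unit vector in one copy has inner product at least $7/8$ with some point of the net. The convex hull of that net thus contains the ball of radius $7/8$ in its copy. Put $r^2=3/(4m)$. If $x=(x_1,\dots,x_m)$ has norm at most $r$, then

$$
\sum_b\|x_b\|\le\sqrt m\,r=\frac{\sqrt3}2<\frac78 .
$$

Hence the convex hull of $A$ contains the ball of radius $r$ in $\mathbb R^{md}$.

The function $(1+\varepsilon)Q-F+F(0)$ is convex on the unit ball. By (2), it is at most $\varepsilon/2$ on $A$, and therefore on the convex hull of $A$. Since $\varepsilon\le r^2/2$, we obtain

$$
F(x)-F(0)\ge\frac{r^2-\varepsilon}2\ge\frac{r^2}4\qquad\text{for }x\in\mathbb R^{md},\ \|x\|=r.
$$

On the other hand, $F-H^*Q/\sqrt{md}$ is superharmonic on this ball. The mean of $F-F(0)$ over its boundary is thus at most $H^*r^2/(2\sqrt{md})$. Comparing the two estimates proves the lemma. ∎

The second example needs no assumption on $\kappa$.

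**Lemma 5.** *Let $1\le d\le N$ be an integer. There is a symmetric set $A$ of at most $2\cdot8^d$ unit vectors such that every separating model has $H^*\ge\sqrt d/12$.*

**Proof:** We work in $\mathbb R^d$. Let $\mu$ be the uniform probability measure on the sphere of radius 2. The Poisson kernel with respect to $\mu$ is

$$
\Pi(x,\xi)=2^{d-2}\,\frac{4-\|x\|^2}{\|x-\xi\|^d}.
$$

For fixed $\xi$ and a uniformly random unit vector $x$, it lies in $[0,2^d]$ and has mean one. Sampling $M=8^d$ independent unit vectors shows that there are $x_1,\dots,x_M$ with

$$
\int\Big|\frac1M\sum_i\Pi(x_i,\xi)-1\Big|\,\mathrm d\mu(\xi)\le\frac{2^d}{\sqrt M}\le\frac1{\sqrt d}.\tag{12}
$$

Let $A=\{\pm x_1,\dots,\pm x_M\}$, let $F$ separate $A$, and put

$$
G(x)=\frac{F(x)+F(-x)}2-F(0).
$$

Then $G(x_i)\ge1/2$, and $G$ and its gradient vanish at the origin. On the ball of radius 2, we have $|G|\le2H^*$ and $|\Delta G|\le\sqrt d\,H^*$.

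Let $u$ be the harmonic function on this ball with the same boundary values as $G$. The maximum principle gives

$$
|G(x)-u(x)|\le\sqrt d\,H^*\,\frac{4-\|x\|^2}{2d}\le\frac{2H^*}{\sqrt d}.
$$

By (12), the average of the values $u(x_i)$ differs from $u(0)$ by at most $2H^*/\sqrt d$. Therefore

$$
\frac12\le\frac1M\sum_iG(x_i)-G(0)\le\frac{6H^*}{\sqrt d},
$$

which proves the lemma. ∎

It remains to choose the parameters. If $3\le n<17$, the set $A=\{\pm e_1\}$ forces $H^*\ge1$, which proves parts 2 and 3. From now on, let $n\ge17$.

Lemma 5 with $d=\min\{N,\lfloor\log_8((n-1)/2)\rfloor\}$ proves part 3. It also proves part 2 for $\varepsilon\ge1/3$, since then $D\le\min\{N,3\ln(2+n)\}$.

For $\varepsilon<1/3$, we apply Lemma 4 with

$$
m=\Big\lfloor\min\Big\{N,\ \frac{n-1}{10},\ \frac1{3\varepsilon}\Big\}\Big\rfloor,\qquad
d=\Big\lfloor\min\Big\{\frac Nm,\ \log_5\frac{n-1}{2m}\Big\}\Big\rfloor .
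$$

These are positive integers with $md\le N$ and $2m5^d\le n-1$. If the minimum defining $m$ is attained at one of its first two entries, then $md\ge m\ge cD$. Otherwise, $m\ge1/(6\varepsilon)$ and $(n-1)/(2m)\ge\max\{5,\varepsilon n\}$. In this case,

$$
md\ge\frac12\min\Big\{N,\ \frac{\log_5\max\{5,\varepsilon n\}}{6\varepsilon}\Big\}\ge cD .
$$

This proves part 2. Every model that agrees with $Q$ on $A\cup\{0\}$ separates $A$, so $\Gamma^2\ge cD$. This completes the proof of Theorem 3. ∎
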